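\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[sc]{mathpazo}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\exc}{\operatorname{exc}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Approximating the Core of the Bipartite $b$-Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite $b$-matching game, suppliers and buyers with integer capacities trade along edges, each of which may be used repeatedly. Gangam, Taherijam and Vazirani proved that testing an imputation for membership in its core is co-NP-complete, and that max-min fair core imputations are NP-hard to find. Their reduction, from knapsack, does not say whether a \emph{large} violation of the core can be detected.

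We show that it can. On every bipartite graph, if some coalition is worth more than $1.613$ times what it is paid, then an underpaid coalition can be found in polynomial time. If at most $k$ suppliers have capacity above one, for a fixed $k\ge2$, we determine the threshold exactly, assuming P $\ne$ NP. It is $1/\alpha\approx1.302$, where $\alpha>0$ solves $2\alpha+e^{-\alpha}=2$. For $k=1$, imputations can be tested exactly.

We also classify the graph classes closed under topological minors. Assuming P $\ne$ NP, core membership has an approximation scheme on the bipartite members of such a class if and only if the class omits some graph with at most one vertex of degree above three. Each of our approximation algorithms yields an imputation that is stable up to the same factor and pays its poorest agent at least as much as any core imputation does.
\end{abstract}

\section{Introduction}

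An imputation of a cooperative game is in the core if no group of agents could earn more by leaving. For the assignment game this is easy to check \cite{SS71}. The $b$-matching game, also known as the transportation game, differs from it only in that an agent may trade several units. Gangam, Taherijam and Vazirani \cite{GTV25} showed that this change makes the check co-NP-complete, already with two suppliers. They deduced that leximin and leximax core imputations are NP-hard to compute. The known efficient algorithms for fair imputations therefore search only among the imputations that come from optimal dual solutions \cite{GGSV24}.

The hardness in \cite{GTV25} comes from knapsack, and the underpaid coalitions in those instances may gain only an exponentially small fraction of their pay by leaving. This leaves a wide range of possibilities. The core might be testable to any fixed accuracy, as knapsack is. It might also be that a grossly underpaid coalition can be hidden from every efficient algorithm.

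Neither is the case. Call a polynomial time algorithm a \emph{$\rho$-separator} if it finds an underpaid coalition whenever some coalition is worth more than $\rho$ times its pay. Its input may be any nonnegative profit share. A \emph{$\rho$-test} has the easier task of distinguishing core imputations from imputations that have such a coalition. Throughout, $\alpha$ is the positive root of
$$2\alpha+e^{-\alpha}=2,\qquad\text{and}\qquad \rho^*=1/\alpha\approx1.302 .$$

\textbf{Results:} In the following, $\eps>0$ is any fixed constant, and the negative statements assume P $\neq$ NP. All algorithms are deterministic and allow capacities and weights in binary.
\begin{enumerate}
\item There is a $\left(\frac{3e-1}{2e-1}+\eps\right)$-separator, and hence a $1.613$-separator, for all bipartite $b$-matching games (\Cref{thm:general}).
\item Suppose that at most $k$ suppliers have capacity above one, with $k$ fixed. Then there is a $(\rho^*+\eps)$-separator (\Cref{thm:few}). There is no $(\rho^*-\eps)$-separator even for $k=1$, and no $(\rho^*-\eps)$-test even for $k=2$ (\Cref{thm:hard}). For $k=1$, imputations can be tested exactly (\Cref{thm:one}).
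\item Let $\mathcal C$ be a graph class closed under topological minors. If $\mathcal C$ omits some graph with at most one vertex of degree above three, then games on its bipartite members have a $(1+\eps)$-separator. Otherwise they have no $(1+\eps_0)$-test, for an absolute constant $\eps_0>0$ (\Cref{thm:dichotomy}). The positive case includes all proper minor-closed classes and all classes of bounded degree.
\item Any $\rho$-separator yields an imputation that is stable up to the factor $\rho$ and is at least as fair as every core imputation, in the max-min, the min-max or the min-spread sense (\Cref{thm:fair}).
\end{enumerate}

We do not determine the best factor for unrestricted bipartite graphs. Our results place it between $\rho^*$ and $\frac{3e-1}{2e-1}$.

The two constant-factor algorithms rest on one rounding lemma, for coalitions that reach two steps out from a few central agents. The lemma takes each first-step agent at a chosen rate $t$. Conflicts arise at the second step, where it recovers a fraction $1-e^{-t}$. With few multi-unit suppliers, the first-step agents that were not taken can form coalitions of their own, which recover a further $1-t$ of the second step. Equating $t$ with $(1-e^{-t})+(1-t)$ gives $\alpha$.

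\section{Related Works}

Shapley and Shubik \cite{SS71} identified the core of the assignment game with the optimal solutions of the dual LP. In the $b$-matching game these solutions still give core imputations \cite{SSLGJ01}, which form the \emph{Owen set}, but the core can be larger. Vazirani \cite{Vaz22b} asked for an understanding of the remaining core imputations and for the complexity of membership. The second question was answered in \cite{GTV25}, the work closest to ours. We reuse two of its ideas: a marginal utility criterion for stars, and the addition of heavy edges to turn a profit share into an imputation.

Exact membership is also hard when each edge can be used only once \cite{BKPW18}, and for spanning tree and flow games \cite{FKFH97,FZCD02}. See \cite{BBJ23} for a survey of matching games, and \cite{DKK26} for a parameterized study of membership in spanning tree games.

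Approximate cores of matching games have mainly been studied on non-bipartite graphs, where the core can be empty \cite{Vaz22a,XLF21}. There the aim is to construct one approximately stable imputation. Aziz and Cs\'aji \cite{AC26} study the related nucleon. Schulz and Uhan \cite{SU13} use approximate separation for games with supermodular costs. We know of no earlier published approximation guarantee for testing a given imputation of the transportation game.

Our tools have several sources. Independent rounding of a configuration LP follows Fleischer et al.\ \cite{FGMS11}. Guarantees that treat a linear term and a submodular term differently appear in \cite{SVW17}. The lower bound $\rho^*$ adds costs to Feige's coverage instances \cite{Fei98}, as Guha and Khuller \cite{GK99} did for facility location. The approximation scheme uses Baker's shifting \cite{Bak94} and its extension in \cite{DHK05}, on classes that locally exclude a minor in the sense of \cite{DGK07}. Running the ellipsoid method with an approximate oracle is standard \cite{GLS88,CV02}.

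\section{Preliminaries}

Let $G=(U,V,E)$ be a bipartite graph with \emph{suppliers} $U$ and \emph{buyers} $V$, and put $N=U\cup V$ and $n=|N|$. Edges have rational weights $w_{uv}\ge0$ and agents have integer capacities $b_v\ge1$. An agent is \emph{unit} if its capacity is one, and \emph{multi-unit} otherwise.

For $x\in\mathbb R_+^E$, the \emph{load} of an agent is the sum of $x$ over its edges, and $w(x)=\sum w_{uv}x_{uv}$. A \emph{fractional $b$-matching} is such a vector with every load at most the capacity. A \emph{$b$-matching} is an integral one. The \emph{worth} $\nu(S)$ of a coalition $S\subseteq N$ is the largest weight of a $b$-matching in $G[S]$.

\begin{definition}
A \emph{profit share} is a vector $p\in\mathbb R_+^N$. It is an \emph{imputation} if $p(N)=\nu(N)$. The \emph{excess} of $S$ is $\exc(S)=\nu(S)-p(S)$. The coalition $S$ is \emph{unstable} if $\exc(S)>0$, and \emph{$\rho$-unstable} if $\nu(S)>\rho\,p(S)$. The \emph{$\rho$-core} is the set of imputations with no $\rho$-unstable coalition. The \emph{core} is the $1$-core.
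\end{definition}

\begin{definition}
A \emph{$\rho$-separator} is a polynomial time algorithm that, given a game and a rational profit share, either returns an unstable coalition or correctly reports that no coalition is $\rho$-unstable. A \emph{$\rho$-test} is a polynomial time algorithm that accepts every core imputation and rejects every imputation outside the $\rho$-core.
\end{definition}

A $\rho$-separator gives a $\rho$-test. Since $G$ is bipartite, the vertices of the polytope of fractional $b$-matchings are integral and have forests as supports. In particular, $\nu(S)\ge w(x)$ for every fractional $b$-matching $x$ in $G[S]$.

\begin{lemma}\label{lem:tree}
If some coalition is $\rho$-unstable, then there is a $b$-matching $x$ whose support is a tree $T$ with $w(x)>\rho\,p(T)$. Here $p(T)$ is the profit of the vertices of $T$.
\end{lemma}

\begin{proof}
Take an optimal $b$-matching of the coalition that is supported on a forest. The inequality holds for the forest, and hence for one of its components.
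\end{proof}

We deal with large capacities as follows. Fix a rational $\eta>0$ and let $M=\lceil n/\eta\rceil$. Call a vector $x$ \emph{rounded} if each $x_{uv}$ is either $0$ or of the form $(1+\eta)^i\le\min(b_u,b_v)$ with $i\in\mathbb Z_+$. Each entry then has polynomially many possible values. Say that $x$ \emph{fits} the agent $v$ if $\sum_u\lfloor Mx_{uv}/b_v\rfloor\le M$. Two facts follow directly.
\begin{itemize}
\item[(R1)] Rounding down a $b$-matching gives a rounded vector that fits every agent, and each entry shrinks by a factor of at most $1+\eta$.
\item[(R2)] If $x$ fits $v$, then the load of $v$ is at most $(M+n)b_v/M\le(1+\eta)b_v$.
\end{itemize}

\section{Few Multi-Unit Suppliers}

In this section the graph, the buyers and the number of unit suppliers are arbitrary, and only the number $k$ of multi-unit suppliers is bounded. This describes a few large firms together with a competitive fringe. The stars of \cite{GTV25} have $k\le1$, and the hard instances of that paper have $k\le2$.

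A \emph{buyer star} is a coalition made of one buyer $v$ and some unit suppliers. The buyer star of largest excess at $v$ is easy to find: take up to $b_v$ unit neighbours $h$ with the largest positive values of $w_{hv}-p_h$.

\subsection{An Exact Test for One Multi-Unit Supplier}

\begin{theorem}\label{thm:one}
If at most one supplier is multi-unit, then membership of an imputation in the core can be decided in polynomial time.
\end{theorem}

\begin{proof}
A $b$-matching that uses only unit suppliers splits into buyer stars. So the coalitions without a multi-unit supplier are all stable if and only if the buyer stars are.

It remains to check the coalitions containing the multi-unit supplier $u$, if there is one. For $A\subseteq V$, let $f(A)$ be the largest excess of a coalition that contains $u$ and has buyer set $A$. Lower the weight of each edge at a unit supplier $h$ by $p_h$, deleting edges that become negative. Then $f(A)+p(A)+p_u$ is the largest weight of a $b$-matching on $U\cup A$. Hence $f$ can be evaluated in polynomial time. It is also submodular, because agents on the same side of an assignment problem are substitutes \cite{Sha62}; apply this after replacing each agent $v$ by $b_v$ copies.

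We claim that $f\le0$ everywhere if and only if $f(V)\le0$ and $f(V\setminus\{v\})\le0$ for all $v\in V$. Assume the latter conditions. Since $p$ is an imputation, $f(V)\ge\exc(N)=0$. So $f(V)=0$, and every buyer has a nonnegative marginal value at $V$. By submodularity all marginal values are nonnegative, and $f(A)\le f(V)=0$ for all $A$.
\end{proof}

\subsection{Finding Unstable Coalitions}

The next lemma holds in every bipartite game, and we will use it again in \Cref{sec:general}.

\begin{definition}
Let $K\subseteq U$. A \emph{two-step plan} from $K$ is a $b$-matching in which each supplier outside $K$ lies on at most one edge of the support. For such a plan,
\begin{itemize}
\item $W_1$ is its weight on the edges at $K$, and $W_2$ is its weight on the other edges;
\item $P_1$ is the profit of the buyers it uses, and $P_2$ is the profit of the suppliers outside $K$ that it uses.
\end{itemize}
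Plans from a set $K\subseteq V$ are defined by exchanging the two sides.
\end{definition}

\begin{lemma}\label{lem:twostep}
Fix an integer $k\ge1$ and rationals $\eps\in(0,1)$ and $t\in(0,1]$. Given a game, a profit share, and a set $K$ of at most $k$ agents on one side, we can find in polynomial time a coalition $S$ such that, for every two-step plan from $K$,
\begin{equation}\label{eq:twostep}
\exc(S)\ \ge\ t\big((1-\eps)W_1-P_1\big)+(1-e^{-t})\big((1-\eps)W_2-P_2\big)-p(K).
\end{equation}
\end{lemma}

\begin{proof}
Assume $K\subseteq U$. Put $\eta=\eps/4$, $\delta=\eta^2/(2k)$ and $w'=w/(1+\eta)$. Let $\varphi$ be a rational number between $(1-\eta)(1-e^{-t})$ and $1-e^{-t}$. Fix a plan, and let $x^*$ be the vector obtained from it by (R1).

\textbf{Guessing.} Let $D$ be the set of buyers $v$ with $x^*_{uv}>\delta b_u$ for some $u\in K$. Then $|D|\le k/\delta$. We guess $D$ and the entries $x^*_{uv}$ for $u\in K$ and $v\in D$. There are polynomially many guesses. The algorithm tries them all and returns the best coalition it finds, so we only analyse the correct one. Put $b'_u=b_u-\sum_{v\in D}x^*_{uv}\ge0$.

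\textbf{The linear program.} A \emph{configuration} of a buyer $v$ is a rounded vector $C$ on the edges at $v$ that fits $v$ and satisfies, for all $u\in K$,
$$C_u=x^*_{uv}\ \text{ if } v\in D,\qquad C_u\le\delta b_u\ \text{ if } v\notin D .$$
For a configuration $C$ of $v$ and a supplier $h\notin K$, define
$$A(v,C)=\sum_{u\in K}w'_{uv}C_u,\qquad r_h(v,C)=\max\{0,\ w'_{hv}C_h-p_h\},$$
where missing edges contribute zero. Consider the following program in variables $y_{v,C}\ge0$.
\begin{align*}
\text{maximize}\quad&\sum_{v,C}y_{v,C}\Big[t\big((1-2\eta)A(v,C)-p_v\big)+\varphi\sum_{h\notin K}r_h(v,C)\Big]\\
\text{subject to}\quad&\sum_Cy_{v,C}\le1&&(v\in V),\\
&\sum_{v}\ \sum_{C:\,C_h>0}y_{v,C}\le1&&(h\in U\setminus K),\\
&\sum_{v\notin D}\ \sum_C y_{v,C}\,C_u\le b'_u&&(u\in K).
\end{align*}
To separate over its dual, we must maximize a sum of one term per edge over the configurations of a given buyer. This is a knapsack problem with integer budget $M$, which dynamic programming solves exactly. So the ellipsoid method gives an optimal $y$ with polynomial support \cite{GLS88}.

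Let $\Lambda$ be the optimal value. The vector $x^*$ gives a feasible $0/1$ solution. Since $(1-2\eta)/(1+\eta)^2\ge1-\eps$, it follows that $\Lambda-p(K)$ is at least the right side of \eqref{eq:twostep}. It suffices to find a coalition with excess at least $\Lambda-p(K)$.

\textbf{Rounding.} Independently, each buyer $v$ takes configuration $C$ with probability $t\,y_{v,C}$, and stays out with the remaining probability. Let $V'$ be the set of buyers that take a configuration. Let $A_v$ and $r_{hv}$ be the resulting values of $A$ and $r_h$, both zero if $v\notin V'$. For $u\in K$, let $b_uZ_u$ be the load that buyers outside $D$ put on $u$, and set
$$Q=\sum_{u\in K}(Z_u-\Ex Z_u)^2 .$$
Since $b_u\Ex Z_u\le b'_u$, the total load of $u$ is at most $(1+\sqrt Q)\,b_u$.

We now make the outcome feasible. Each supplier $h\notin K$ keeps one edge of largest $r_{hv}$ if this value is positive, and no edge otherwise. Divide all entries by $1+\eta$, and divide the entries at $K$ further by $1+\sqrt Q$. By (R2), the result is a fractional $b$-matching. Let $S$ consist of $K$, $V'$ and the suppliers that kept an edge. As $1/(1+\sqrt Q)\ge1-\sqrt Q\ge1-\eta-Q/\eta$, we get $\exc(S)\ge\Phi-p(K)$, where
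$$\Phi=\Big(1-\eta-\frac Q\eta\Big)\sum_vA_v-p(V')+\sum_{h\notin K}\max_vr_{hv}.$$

We claim that $\Ex\Phi\ge\Lambda$. Each $Z_u$ is a sum of independent terms in $[0,\delta]$ and has mean at most one, so its variance is at most $\delta$. Fixing the choice of one buyer moves its mean by at most $\delta$ and does not increase its variance. Hence, conditioned on any choice of $v$, the mean of $Q$ is at most $k(\delta+\delta^2)\le\eta^2$. The first two terms of $\Phi$ therefore have expectation at least
$$\sum_{v,C}t\,y_{v,C}\big((1-2\eta)A(v,C)-p_v\big).$$
For the last term, fix $h$. For $\theta\ge0$, let $m(\theta)$ be the sum of $y_{v,C}$ over the pairs with $r_h(v,C)>\theta$. The constraint for $h$ gives $m(\theta)\le1$. By independence and then concavity,
$$\Pr\big[\max_vr_{hv}>\theta\big]\ \ge\ 1-e^{-t\,m(\theta)}\ \ge\ (1-e^{-t})\,m(\theta).$$
Integrating over $\theta$ gives $\Ex\max_vr_{hv}\ge\varphi\sum_{v,C}y_{v,C}\,r_h(v,C)$, and the claim follows.

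Finally, $\Phi$ is a sum of polynomially many terms. Each of them either depends on at most three buyers or is a maximum of independent variables. So its conditional expectations can be computed exactly. Fixing the buyers one at a time gives an outcome with $\Phi\ge\Lambda$.
\end{proof}

\begin{theorem}\label{thm:few}
For every fixed $k$ and $\eps>0$, games with at most $k$ multi-unit suppliers have a $(\rho^*+\eps)$-separator.
\end{theorem}

\begin{proof}
Choose rationals $0<t\le\alpha$ and $0<\omega<1$ with $1/(t\omega)\le\rho^*+\eps$. Test the buyer stars. Then run \Cref{lem:twostep}, with this $t$ and with error $1-\omega$, for every set $K$ of multi-unit suppliers. If an unstable coalition appears, return it.

Suppose that none appears. Take any coalition $S$, and let $K$ be its set of multi-unit suppliers. An optimal $b$-matching of $S$ is a two-step plan from $K$, with $\nu(S)=W_1+W_2$. By the lemma,
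$$t(\omega W_1-P_1)+(1-e^{-t})(\omega W_2-P_2)\le p(K).$$
Deleting $K$ splits the plan into buyer stars. These are stable, so
$$\omega W_2-P_2-P_1\le0 .$$
Add $1-t$ times the second inequality to the first. With $\gamma=2-t-e^{-t}$, this gives
$$t\omega W_1+\gamma\omega W_2\le p(K)+P_1+\gamma P_2 .$$
We have $\gamma\le1$ because $e^{-t}\ge1-t$, and $\gamma\ge t$ because $t\le\alpha$. Hence $t\omega\,\nu(S)\le p(S)$, and no coalition is $(\rho^*+\eps)$-unstable.
\end{proof}

\subsection{A Matching Lower Bound}

We first turn profit shares into imputations. The construction is that of \cite{GTV25}, stated for arbitrary groups of agents.

\begin{lemma}\label{lem:pad}
Let $p$ be a profit share. Let $X_1,\dots,X_q$ be disjoint nonempty sets of agents, each within one side, and suppose that the set $R$ of remaining agents has $p(R)=\nu(R)$. Let $W$ be at least every weight and every profit. For each $i$, add an agent $z_i$ on the side opposite to $X_i$, joined to all of $X_i$ by edges of weight $W$. Give it capacity $b(X_i)$ and profit $Wb(X_i)-p(X_i)$. Then the extended profit share is an imputation of the new game. It is in the core if and only if the old game has no unstable coalition.
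\end{lemma}

\begin{proof}
Let $S$ be a coalition of the new game, and let $Y$ be the set of old agents in $S$ that have a new neighbour in $S$. Some optimal $b$-matching of $S$ puts the whole capacity of each $v\in Y$ on its new edge. Indeed, the new neighbour always has room, and each added unit displaces at most one unit of an old edge. Therefore
$$\exc(S)=\exc\big((S\cap N)\setminus Y\big)-\sum_{i:\,z_i\in S}\ \sum_{v\in X_i\setminus S}(Wb_v-p_v).$$
For the new grand coalition this equals $\exc(R)=0$. The double sum is nonnegative, so an unstable coalition of the new game gives one of the old game. Conversely, old coalitions keep their worth and their profit.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $1\le\rho<\rho^*$. Unless P $=$ NP, games with one multi-unit supplier have no $\rho$-separator, and games with two multi-unit suppliers have no $\rho$-test. Both statements hold for polynomially bounded capacities.
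\end{theorem}

\begin{proof}
We use Feige's theorem \cite{Fei98}, in the form used in \cite{FLT04}. The input is an integer $m$ and a family of subsets of a set $\Omega$, each of size $|\Omega|/m$. For every fixed $\eps>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[(a)] Some $m$ of the sets partition $\Omega$.
\item[(b)] For every $j\le m$, any $j$ of the sets cover at most $(1-e^{-j/m}+\eps)|\Omega|$ elements.
\end{itemize}
The usual statement has $(1-1/m)^j$ in place of $e^{-j/m}$. The two differ by at most $1/m$, and instances with bounded $m$ can be solved by enumeration.

Let $\eps$ be small and put $c_0=1-e^{-\alpha}-\alpha e^{-\alpha}$. Fix rationals
$$a\in[1-e^{-\alpha}-\eps,\ 1-e^{-\alpha}],\qquad c\in[c_0+\eps,\ c_0+2\eps],$$
and let $B=\lceil|\Omega|/\eps\rceil$. The game has the following agents.
\begin{itemize}
\item Each element is a unit supplier with profit $0$.
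\item Each set is a buyer with capacity $B$ and profit $1/m$. It is joined to its elements by edges of weight $1/|\Omega|$.
\item One further supplier $u$ has capacity $mB$ and profit $c$. It is joined to every buyer by an edge of weight $a/(mB)$.
\end{itemize}

\textbf{Case (a).} Take $u$, the $m$ sets of the partition, and all elements. Each of these buyers spends at most $\eps B$ units on its elements and the rest on $u$. So the coalition is worth at least $1+(1-\eps)a$, and it is paid $1+c$. As $\eps\to0$, the ratio of these two numbers tends to
$$\frac{2-e^{-\alpha}}{2-e^{-\alpha}-\alpha e^{-\alpha}}=\frac{2\alpha}{2\alpha-\alpha e^{-\alpha}}=\frac2{2-e^{-\alpha}}=\rho^* .$$
For small $\eps$, the coalition is $\rho$-unstable.

\textbf{Case (b).} Let $S$ be a coalition with $j$ buyers, and put $s=j/m$. If $u\notin S$, then $\nu(S)\le s=p(S)$. If $u\in S$ and $j\le m$, then
$$\exc(S)\le as+(1-e^{-s}+\eps)-s-c\le(1-e^{-s}-se^{-\alpha})-c_0\le0,$$
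since $1-e^{-s}-se^{-\alpha}$ is largest at $s=\alpha$. If $u\in S$ and $j>m$, the edges at $u$ still contribute at most $a$. Each buyer after the first $m$ covers new elements of total weight at most $1/m$ and is paid $1/m$. So the bound for $j=m$ applies. Thus no coalition is unstable.

This proves the first statement. For the second, apply \Cref{lem:pad} with $X_1=V$ and $X_2=\{u\}$. The remaining agents are the elements, whose worth and profit are zero. The lemma adds one supplier and one buyer. The resulting imputation is outside the $\rho$-core in case (a), and in the core in case (b).
\end{proof}

\section{General Bipartite Graphs}\label{sec:general}

We now allow arbitrary capacities on both sides. We give a constant factor for all graphs, then identify the topologically closed classes on which every factor above one is possible, and finally turn to fairness.

\subsection{A Constant Factor}

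\begin{theorem}\label{thm:general}
For every fixed $\eps>0$, bipartite $b$-matching games have a $\left(\frac{3e-1}{2e-1}+\eps\right)$-separator.
\end{theorem}

\begin{proof}
Let $\beta=1-1/e$, and let $\omega<1$ be a rational close to one. Run \Cref{lem:twostep} with $t=1$, error $1-\omega$ and $K=\{u\}$, for every agent $u$ on either side. If an unstable coalition appears, return it.

Suppose that none appears. Let $x$ be any $b$-matching supported on a tree $T$, and root $T$ at a vertex $r$. For $v\ne r$ with parent $v'$, put $g_v=\omega\,w_{vv'}x_{vv'}-p_v$.

Let $u$ be a vertex of $T$. Restrict $x$ to the edges from $u$ to its children and from those to its grandchildren. This is a two-step plan from $\{u\}$, so
$$\sum_{v\text{ child of }u}g_v\ +\ \beta\sum_{v\text{ grandchild of }u}g_v\ \le\ p_u .$$
The edges at $r$ alone also form a two-step plan, so
$$\sum_{v\text{ child of }r}g_v\le p_r .$$
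Sum the first inequality over all $u$, and add $\beta$ times the second. Every $g_v$ then has coefficient exactly $1+\beta$. Hence
$$(1+\beta)\big(\omega\,w(x)-p(T)+p_r\big)\le p(T)+\beta p_r ,$$
and so
$$\omega\,w(x)\le\frac{2+\beta}{1+\beta}\,p(T)=\frac{3e-1}{2e-1}\,p(T).$$
For $\omega$ close enough to one, \Cref{lem:tree} shows that no coalition is $\left(\frac{3e-1}{2e-1}+\eps\right)$-unstable.
\end{proof}

A loss of more than $1+\eps$ is necessary only for very unequal profit shares. This contrasts with the exact problem, which is hard even for the equal split \cite{GTV25}.

\begin{proposition}\label{prop:equal}
Fix $R\ge1$ and $\eps>0$. On all bipartite graphs, there is a $(1+\eps)$-separator for profit shares whose entries are positive and within a factor $R$ of each other.
\end{proposition}

\begin{proof}
Let $m=\lceil R/\eps\rceil$. The algorithm checks all coalitions of at most $2m$ agents.

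Suppose that some coalition is $(1+\eps)$-unstable. Take $x$ and $T$ from \Cref{lem:tree}, and root $T$. While at least $m$ edges remain, take a deepest vertex $v$ with at least $m$ edges below it. Each branch below $v$ has at most $m$ edges, so some of these branches together have between $m$ and $2m-1$ edges. Remove them as one piece, together with a copy of $v$. What is left at the end is the last piece.

Every piece has at most $2m$ vertices. At most $|T|/m$ copies are made, and each has profit at most $R\,p(T)/|T|$. So the pieces have total profit at most $(1+\eps)p(T)<w(x)$. Their total weight is $w(x)$, so one of them is unstable.
\end{proof}

\subsection{Approximation Schemes and a Dichotomy}

A class $\mathcal C$ of graphs is \emph{closed under topological minors} if it contains $H$ whenever one of its members has a subdivision of $H$ as a subgraph. Call a graph \emph{almost subcubic} if at most one of its vertices has degree above three.

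\begin{theorem}\label{thm:dichotomy}
There is a constant $\eps_0>0$ such that the following holds for every class $\mathcal C$ closed under topological minors, and for the games on its bipartite members.
\begin{enumerate}
\item If $\mathcal C$ omits some almost subcubic graph, then there is a $(1+\eps)$-separator for every fixed $\eps>0$.
\item Otherwise there is no $(1+\eps_0)$-test, unless P $=$ NP.
\end{enumerate}
\end{theorem}

The classes in the first part need not exclude a minor; for example, graphs of bounded degree do not. However, their subgraphs of bounded radius do.

\begin{lemma}\label{lem:local}
For every almost subcubic graph $H$ and every $r\ge1$ there is an $s$ such that every graph of radius at most $r$ with a $K_s$ minor contains a subdivision of $H$.
\end{lemma}

\begin{proof}
Let $H$ have $h$ vertices, and put $q=1+h(2r+1)$ and $s=q^r+1$. Mark one vertex in each branch set of the minor. Take a breadth-first tree from a centre, and keep only the paths from its root to the marked vertices. This tree has depth at most $r$ and more than $q^r$ vertices, so some vertex $c$ has at least $q$ children.

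From each of $q$ children, follow a path down to a marked vertex. We obtain disjoint paths $L_1,\dots,L_q$ that avoid $c$ and have at most $r$ vertices each. They start at neighbours of $c$ and end in distinct branch sets $B_1,\dots,B_q$. Discard the index $i$ with $c\in B_i$, if there is one.

Draw an arc from $i$ to $j\ne i$ when $L_i$ meets $B_j$. All out-degrees are at most $r$, so the underlying graph is $(2r+1)$-colourable. It therefore has an independent set $I$ of size $h$. The sets $B_i\cup L_i$, for $i\in I$, are disjoint, connected and pairwise adjacent, and each is adjacent to $c$. So we have a clique minor in which $\{c\}$ is a branch set.

Map a vertex of largest degree in $H$ to $c$, and the other vertices to distinct other branch sets. Choose one connecting edge for each edge of $H$. Each branch set other than $\{c\}$ is incident to at most three chosen edges. Being connected, it contains a vertex joined to their ends by paths, possibly trivial, that share only this vertex. Together with the chosen edges, these paths form a subdivision of $H$.
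\end{proof}

\begin{proof}[Proof of \Cref{thm:dichotomy}, part 1]
Let $H\notin\mathcal C$ be almost subcubic. Choose an integer $r\ge2$ and a rational $\eta>0$ with $(1-1/r)^2(1+\eps)\ge(1+\eta)^2$. For each agent $c$, let $G_c$ be the subgraph induced by the agents within distance $r$ of $c$. By \Cref{lem:local}, $G_c$ has no $K_s$ minor, for a constant $s$.

By \cite{DHK05}, the edges of a $K_s$-minor-free graph can be partitioned in polynomial time into $r$ classes, so that deleting any one class leaves treewidth bounded in terms of $s$ and $r$. Let $G_{c,1},\dots,G_{c,r}$ be the graphs obtained from $G_c$ in this way. In each of them we maximize
$$\frac{w(x)}{1+\eta}-p(S)$$
over all vertex sets $S$ and all rounded vectors $x$ that are supported inside $S$ and fit every agent. Dynamic programming over a tree decomposition does this exactly. For each agent $v$ in a bag, the state records whether $v\in S$, and the sum of $\lfloor Mx_{uv}/b_v\rfloor$ over the edges processed so far. That is at most $M+2$ values per agent, so the time is polynomial. If some maximum is positive, then its set $S$ is unstable by (R2), and we return it.

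Suppose that some coalition is $(1+\eps)$-unstable. Take $x$ and $T$ from \Cref{lem:tree}, and root $T$. Group its edges by depth modulo $r$, and delete the group of least weight. Some remaining component $T'$ carries weight more than $(1-1/r)(1+\eps)\,p(T')$. It lies in $G_c$, where $c$ is its top vertex. Some $G_{c,i}$ retains at least a fraction $1-1/r$ of this weight. By (R1) and the choice of $r$ and $\eta$, the maximum in $G_{c,i}$ is positive.
\end{proof}

\begin{proof}[Proof of \Cref{thm:dichotomy}, part 2]
It suffices to prove hardness on almost subcubic bipartite graphs. There is a constant $\gamma>0$ for which the following is NP-hard \cite{AK00,CC06}. Given a cubic graph $F$ on $\ell$ vertices and an integer $\kappa\le\ell$, distinguish whether its independence number is at most $\kappa$ or at least $\kappa+\gamma\ell$.

We build the following game.
\begin{itemize}
\item For each vertex $i$ of $F$ there is a path $r_i,a_{i1},v_{i1},a_{i2},v_{i2},a_{i3},v_{i3}$ of agents of capacity $4$. The agents $a_{ij}$ are suppliers and the others are buyers. The profit of $r_i$ is $14$, and the other six have profit $12$.
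\item For each edge of $F$ there is a unit supplier of profit $2$. It is joined to one agent $v_{ij}$ on the path of each of its two ends, so that every $v_{ij}$ is used once.
\item A supplier $u$ of capacity $\ell$ and profit $\kappa$ is joined to every $r_i$.
\end{itemize}
The edges at $u$ have weight $3$, and all other edges have weight $6$. So the weight of a $b$-matching is three times the total load of the agents other than $u$.

Let $x$ be a $b$-matching of a coalition $S$. Let $d_i\le3$ be the number of unit suppliers matched to path $i$. Let $f_i$ be the total unused capacity of the members of $S$ on that path. Then
\begin{equation}\label{eq:gadget}
w(x)-p(S)\ \le\ \sum_i\big(d_i-2\cdot\mathbf 1[r_i\in S]-3f_i\big)-\kappa\cdot\mathbf 1[u\in S],
\end{equation}
with equality if every unit supplier in $S$ is matched.

Suppose that the term for $i$ is positive. Then $f_i=0$ and $d_i\ge1$. On path $i$, the total load of the buyers minus that of the suppliers is $d_i+x_{ur_i}$. This number is a multiple of $4$, because $f_i=0$. Hence $x_{ur_i}>0$, and $S$ contains both $u$ and $r_i$. The term is then $d_i-2$, so $d_i=3$ and the term equals $1$. The vertices $i$ with $d_i=3$ are independent in $F$, since adjacent vertices share a unit supplier. So if the independence number is at most $\kappa$, no coalition is unstable.

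Now let $I$ be an independent set with $|I|\ge\kappa+\gamma\ell$. Let $S$ consist of $u$, the paths of $I$, and their unit suppliers. For $i\in I$, match the three unit suppliers, and put $1,3,1,2,2,1,3$ units on the consecutive edges of $u,r_i,a_{i1},v_{i1},a_{i2},v_{i2},a_{i3},v_{i3}$. This saturates the path. Equality in \eqref{eq:gadget} gives $\exc(S)\ge\gamma\ell$, while $p(S)=\kappa+92|I|\le93\ell$. So $S$ is $(1+\eps_0)$-unstable for $\eps_0=\gamma/100$.

Finally, apply \Cref{lem:pad} with singleton groups: one for $u$, one for each $r_i$, and one for each unit supplier. The remaining agents form disjoint paths of six agents, each with worth and profit $72$, so the lemma applies. In the resulting graph, only $u$ has degree above three.
\end{proof}

\subsection{Fair Imputations}

A separator lets us compete with the whole core, including its part outside the Owen set. The \emph{spread} of an imputation is its largest share minus its smallest share.

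\begin{theorem}\label{thm:fair}
Suppose that a class of bipartite $b$-matching games has a $\rho$-separator. Then the following can be done in polynomial time for its games.
\begin{enumerate}
\item Given a polytope $\mathcal P$ of imputations by explicit rational inequalities, find a point of $\mathcal P$ in the $\rho$-core, or correctly report that $\mathcal P$ contains no core imputation.
\item Find an imputation in the $\rho$-core whose smallest share is at least that of every core imputation. Likewise, find one whose largest share is at most that of every core imputation, and one whose spread is at most that of every core imputation.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, run the ellipsoid method of \cite{GLS88} to look for a point in the intersection of $\mathcal P$ with the core. Answer a query outside $\mathcal P$ with a violated inequality of $\mathcal P$. On a query inside $\mathcal P$, call the separator. If it returns an unstable coalition $S$, answer with $p(S)\ge\nu(S)$. Otherwise the query lies in the $\rho$-core, and we stop and return it. Until we stop, every answer is one that an exact separation oracle could have given. So the run takes polynomial time, and if it ends by itself, its conclusion is correct.

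For part 2, let $\lambda^*$ be the largest possible smallest share in the core. As the value of a linear program, it is rational, with denominator at most a computable number $\Delta$ of polynomial length. Let $\mathcal P_\lambda$ be the set of imputations with all shares at least $\lambda$.

We bisect using part 1, and maintain numbers $\lambda_0<\lambda_1$ such that we hold a point of $\mathcal P_{\lambda_0}$ in the $\rho$-core and know that $\lambda^*<\lambda_1$. We can start with $\lambda_0=0$ and $\lambda_1=\nu(N)+1$, since the core is nonempty. Stop when $\lambda_1-\lambda_0<\Delta^{-2}$. The interval $(\lambda_0,\lambda_1)$ now contains at most one rational $\lambda$ with denominator at most $\Delta$, and continued fractions find it. Either $\lambda^*\le\lambda_0$ or $\lambda^*=\lambda$. If $\lambda$ exists and part 1 finds a point of $\mathcal P_\lambda$, return that point. Otherwise return the point we hold.

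The other two objectives are handled in the same way, with the direction reversed. They use the constraints $p_v\le\lambda$ for all $v$, and $p_v-p_{v'}\le\lambda$ for all $v,v'$.
\end{proof}

\begin{corollary}
In polynomial time, we can find an imputation in the $\rho$-core whose smallest share is at least that of the leximin core imputation, and one whose largest share is at most that of the leximax core imputation. For any fixed $\eps>0$, we may take
\begin{itemize}
\item $\rho=1.613$ on all bipartite graphs;
\item $\rho=\rho^*+\eps$ when the number of multi-unit suppliers is bounded;
\item $\rho=1+\eps$ on bipartite graphs that exclude a fixed minor or have bounded degree.
\end{itemize}
\end{corollary}

\begin{proof}
Combine \Cref{thm:fair} with \Cref{thm:general,thm:few,thm:dichotomy}. In the last case, both kinds of class are closed under topological minors. The graphs of bounded degree omit a large star. The graphs that exclude a fixed minor omit some subcubic graph, because every graph is a minor of a subcubic one.
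\end{proof}

\end{document}
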